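# The Price of Hierarchy in Linear-Quadratic Balancing of Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering-based controllers replace the all-to-all communication of a linear quadratic regulator (LQR) by coordinators that exchange cluster averages. We bound the resulting loss without assuming any cluster structure in the network. The plant is a connected undirected consensus network of $n$ actuated scalar nodes with balanced inputs. The cost penalizes disagreement, local effort, and the resistive loss of transporting the inputs. We construct a static controller with $h$ layers of nested clusters and at most $2n-2$ scalar links. From every initial state, its cost is at most $\kappa^{1/(2h)}N^{O(h^2)}$ times the LQR cost. Here $\kappa$ is the condition number of the network, and $N$ is logarithmic in $n$, $\kappa$ and the spread of the node weights. For polynomially bounded weights, a suitable $h$ makes the ratio $n^{o(1)}$, and a randomized algorithm finds the controller in nearly linear time. On a ring, every controller of this layered form loses a factor of order at least $\kappa^{1/(4h)}$ when only transport effort is charged. If it may never spend more effort than the LQR would in the same state, it loses order $\kappa^{1/(2h)}$, so our exponent is then exact.

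## I. Introduction

The LQR gain of a large network is usually dense, and is therefore expensive both to compute and to implement. Xue and Chakrabortty [1] proposed to address both difficulties by clustering. Each of $r$ coordinators averages the states in its cluster, the coordinators exchange these averages, and the commands are broadcast back. The design in [1] minimizes a relaxed model matching error, and a related $\mathcal H_2$ design appears in [2]. The supporting bounds are informative when the network has a few dominant modes that fit a partition. They leave a basic question open: *can feedback through cluster averages compete with the centralized LQR on a network with no such structure, whatever the disturbance?*

Other structured designs also depend on special properties of the plant. The suboptimality of the hierarchical design in [3] depends on the chosen decomposition. Diagonal-plus-low-rank feedback is optimal for certain homogeneous coordination problems [4], and some transportation problems on trees have exact sparse implementations [5]. Spatial truncation is near-optimal under uniform regularity of the plant and restrictions on the growth of the graph [6], [7]. When transport is costly, stabilizability is not uniform in the network size, and the optimal closed loop has arbitrarily slow modes.

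In this paper we answer the question for network balancing with transport losses. We apply the clustering-based projection of [1] in $h$ nested layers, and keep only the links between a cluster and its parent. For fixed $h$ and polynomially bounded weights, the worst-case price of this architecture is $\kappa^{\Theta(1/h)}$, up to logarithmic factors. With a slowly growing number of layers it is $n^{o(1)}$ on every such network. The closed loop is always stable, and no time-scale separation is assumed.

The closest mathematical precedent is Räcke's theorem that one cluster hierarchy approximates all cuts of a graph [8]; see [9], [10] for later developments and [11] for its use in preconditioning. Our controllers are block diagonal in a Haar basis on a tree, as in [12]. However, neither cut approximation nor approximation of the LQR gain as a quadratic form is what the control problem requires (Example 1). We must also dominate the *square* of the hierarchical gain by the Laplacian. That this is possible on every graph, with any prescribed number of layers, is the main technical result (Theorem 3.1).

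Section II formulates the problem and states the performance guarantee. Section III reduces it to two inequalities. Sections IV and V design the clusters and the gains. Section VI proves the lower bounds, and Section VII concludes. Appendix A treats oscillation damping, and Appendix B proves the lemmas.

**Notation.** The graph is connected and undirected, with node set $\mathcal V$ of size $n\ge2$, $n_e$ edges, edge weights $a_{ij}$ and Laplacian $L\succeq0$. The node weights are $m_i>0$, and $M=\mathrm{diag}(m)$. We write $m(S)=\sum_{i\in S}m_i$, and similarly for other node weights. Inner products, adjoints and operator inequalities refer to $\langle f,g\rangle=f^TMg$. Let
$$\mathcal L=M^{-1}L,\qquad \mathcal E(f)=f^TLf,\qquad \mathcal E_\theta(f)=\mathcal E(f)+\theta^2\|f\|^2 .$$
The $m$-weighted average of $f$ over $S$ is $f_S$, and $\mathcal X=\{f:f_{\mathcal V}=0\}$. The nonzero eigenvalues of $\mathcal L$ lie in a given interval $[\underline\lambda,\bar\lambda]$ with $\underline\lambda>0$, and
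$$\kappa=\bar\lambda/\underline\lambda,\qquad N=2+\left\lceil\log_2\big(\kappa\, m(\mathcal V)/m_{\min}\big)\right\rceil .$$
Thus $N\ge\log_2 n$. By *polynomially bounded weights* we mean that $\kappa$ and $m(\mathcal V)/m_{\min}$ are $n^{O(1)}$, so that $N=O(\log n)$. We write $X\lesssim Y$ for $X\le N^{O(1)}Y$. All implied constants are absolute.

## II. Problem Formulation

Consider the consensus network
$$\dot x=-\beta\mathcal Lx+u,\qquad x(0)=x_0,\qquad x,u\in\mathcal X, \tag{1}$$
with $\beta\ge0$, and the cost
$$J(x_0)=\int_0^\infty\Big(\|x\|^2+\varrho_0\|u\|^2+\varrho_1\langle u,\mathcal L^{-1}u\rangle\Big)dt, \tag{2}$$
where $\varrho_0\ge0$ and $\varrho_1>0$. Let $J^*(x_0)$ be the minimum over all inputs.

For example, node $i$ may be a storage unit of size $m_i$ whose level differs from the network average by $x_i$. The injections $p=Mu$ sum to zero and flow through passive lines of conductance $a_{ij}$. Then $\langle u,\mathcal L^{-1}u\rangle=p^TL^+p$ is the line loss. We call the sum of the two input terms in (2) the *effort*. When $\beta=\varrho_0=0$, the LQR is $u=-(\mathcal L/\varrho_1)^{1/2}x$, and its effort is $\|x\|^2$.

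### A. Layered Controllers

**Definition 2.1.** Let $\mathcal I_0,\dots,\mathcal I_h$ be partitions of $\mathcal V$, each refining the next, where $\mathcal I_0$ consists of singletons and $\mathcal I_h=\{\mathcal V\}$. Let $\Pi_\ell$ replace $f$ by its average on each cluster of $\mathcal I_\ell$, and put $\Delta_\ell=\Pi_{\ell-1}-\Pi_\ell$. An *$h$-layer controller* is $u=-Fx$ with
$$F=\sum_{\ell=1}^h\Delta_\ell G_\ell\Delta_\ell, \tag{3}$$
where $G_\ell$ is diagonal, nonnegative, and constant on each cluster of $\mathcal I_{\ell-1}$.

The $\Delta_\ell$ are mutually orthogonal projections whose sum is the identity on $\mathcal X$. In the coordinates $M^{1/2}x$, $\Pi_\ell$ is the matrix $P^TP$ of [1] with weight vector $M^{1/2}\mathbf 1$.

To implement (3), give each cluster $U$ a coordinator. It computes $x_U$ from the averages $x_W$ of its children and sends $x_U$ upward. It also forms $y_W=g_W(x_W-x_U)$, where $g_W$ is the gain on $W$, and the weighted average $\bar y$ of these numbers. On receiving $s_U$ from its parent, with $s_{\mathcal V}=0$, it sends $s_W=s_U+y_W-\bar y$ to each child. Node $i$ applies $u_i=-s_{\{i\}}$.

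Coordinators with one child can be removed. This leaves at most $2n-2$ links, each carrying one scalar in each direction, and $O(n)$ arithmetic in total.

### B. Problem Statement

**Main problem.** Find an $h$-layer controller for which $\sup_{x_0\neq0}J(x_0)/J^*(x_0)$ is small.

This ratio also bounds the ratio of squared $\mathcal H_2$ costs for every disturbance matrix with columns in $\mathcal X$, since that cost is the sum of $J$ over the columns.

**Theorem 2.2.** For every network and every integer $1\le h\le N$, there are partitions $\mathcal I_0,\dots,\mathcal I_h$ with the following property. For all $\beta,\varrho_0\ge0$ and $\varrho_1>0$, they carry a stabilizing controller (3) such that
$$J(x_0)\le\kappa^{1/(2h)}N^{O(h^2)}J^*(x_0)\qquad\text{for all }x_0\in\mathcal X. \tag{4}$$
If $\varrho_0=0$, its effort in state $x$ is at most $\|x\|^2$. A randomized algorithm finds the partitions and gains, with high probability, in $n_eN^{O(1)}$ arithmetic operations.

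With $h=\lceil(N/\log_2 N)^{1/3}\rceil$, the factor in (4) is $\exp O(N^{2/3}\log^{1/3}N)$. This is $n^{o(1)}$ for polynomially bounded weights.

**Solution strategy.** At each of $h$ time scales, we group nodes from which a random walk has nearly the same distribution. An entropy inequality bounds the boundaries of these groups. A group becomes a cluster only if it has enough storage relative to its coupling with the rest of the network. Otherwise its members wait for a higher layer.

## III. Conditions for Near-Optimality

One might try to match the LQR gain from above and below. The following example shows that this is insufficient.

**Example 1.** Take a ring with $n$ even and unit weights, and let $\beta=\varrho_0=0$, $\varrho_1=1$. Let $g$ equal $1$ and $-1$ at two opposite nodes and zero elsewhere. Fourier expansion gives $J^*(g)=\langle g,\mathcal L^{-1/2}g\rangle=O(\log n)$. Hence $F=\mathcal L^{1/2}+gg^T$ satisfies
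$$\mathcal L^{1/2}\preceq F\preceq O(\log n)\,\mathcal L^{1/2}.$$
However, $\|F\|\le4$, so the trajectory from $x_0=g$ has $g^Tx(t)\ge2e^{-4t}$. Since $\|\mathcal L^{-1/2}g\|=\sqrt n/2$, we get $\|\mathcal L^{-1/2}u(t)\|\ge e^{-4t}\sqrt n-\sqrt2$. Thus $J(g)=\Omega(n)$.

The controller in this example moves material quickly over a long distance. Inequality (5) below excludes such behavior, while (6) ensures that the controller is fast enough.

**Theorem 3.1.** Let $1\le h\le N$. There are partitions as in Definition 2.1, and positive diagonal matrices $D_\ell$ constant on the clusters of $\mathcal I_{\ell-1}$, such that
$$\sum_{\ell=1}^h\|D_\ell\Delta_\ell f\|^2\le\mathcal E(f)\qquad\text{for all }f, \tag{5}$$
$$\langle g,\mathcal L^{1/2}g\rangle\le\alpha\langle g,D_\ell g\rangle\qquad\text{for all }\ell\text{ and }g\in\mathrm{range}\,\Pi_{\ell-1}, \tag{6}$$
where $1\le\alpha\le\kappa^{1/(2h)}N^{O(h^2)}$. They can be found, with high probability, in $n_eN^{O(1)}$ operations.

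In particular, by orthogonality and Cauchy–Schwarz, $F_0=\sum_\ell\Delta_\ell D_\ell\Delta_\ell$ satisfies
$$F_0^2\preceq\mathcal L,\qquad \mathcal L^{1/2}\preceq h\alpha F_0. \tag{7}$$
Theorem 3.1 is proved in Sections IV and V.

*Proof of Theorem 2.2.* Take the entrywise minimum
$$G_\ell=\min\big(\varrho_1^{-1/2}D_\ell,\ \varrho_0^{-1/2}I\big),$$
omitting the second argument if $\varrho_0=0$. Then $\varrho_0\|Fx\|^2\le\|x\|^2$. By (5), $\varrho_1\|F\mathcal L^{-1/2}\|^2\le1$ on $\mathcal X$, and the same holds for the adjoint $\mathcal L^{-1/2}F$. So each effort term is at most $\|x\|^2$. The operator $\beta\mathcal L+F$ is self-adjoint and positive definite on $\mathcal X$. The loop is therefore stable, and
$$J(x_0)\le3\int_0^\infty\|x\|^2dt=\tfrac32\langle x_0,(\beta\mathcal L+F)^{-1}x_0\rangle .$$

Let $S=(\varrho_0I+\varrho_1\mathcal L^{-1})^{-1/2}$ on $\mathcal X$, extended by zero on the constants. Solving the Riccati equation mode by mode gives
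$$J^*(x_0)=\big\langle x_0,\big(\beta\mathcal L+(\beta^2\mathcal L^2+S^2)^{1/2}\big)^{-1}x_0\big\rangle\ge\langle x_0,(2\beta\mathcal L+S)^{-1}x_0\rangle .$$

Split $g=\Delta_\ell f$ into two parts, according to which argument attains the minimum defining $G_\ell$. Use $S\preceq(\mathcal L/\varrho_1)^{1/2}$ and (6) on the first part, and $S\preceq\varrho_0^{-1/2}I$ on the second. This gives $\langle g,Sg\rangle\le2\alpha\langle g,G_\ell g\rangle$. Cauchy–Schwarz over the layers yields $S\preceq2h\alpha F$. Hence $2\beta\mathcal L+S\preceq2h\alpha(\beta\mathcal L+F)$, and $J\le3h\alpha J^*$. ∎

## IV. Design I: Cluster Design

By rescaling $L$, we may assume $\bar\lambda=1$. Put
$$q=\kappa^{1/(2h)},\qquad\theta_\ell=q^{-\ell},\qquad T_\theta=\theta^2(\mathcal L+\theta^2I)^{-1}.$$
The matrix $T_\theta$ is stochastic with positive entries. Its $i$th row is the law of a random walk started at $i$ and stopped at rate $\theta^2$.

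### A. Auxiliary Edge Weights

For symmetric weights $w_{ij}$, $i\ne j$, write $\mathcal E^w(f)=\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2$. The matrix $M(I-T_\theta)$ is a Laplacian with quadratic form
$$W_\theta(f)=\langle f,\mathcal L(\mathcal L+\theta^2I)^{-1}f\rangle\le\min\big(\|f\|^2,\ \theta^{-2}\mathcal E(f)\big).$$
For $\theta=2^{-k}$, $0\le k\le\lceil\frac12\log_2\kappa\rceil$, choose weights $w^\theta\ge0$ with $W_\theta\le\mathcal E^{w^\theta}\le2W_\theta$. The exact weights qualify, and the slack will allow sparse ones. Define
$$\mu=\sum_\theta w^\theta,\qquad c=\sum_\theta\theta w^\theta,\qquad b=\sum_\theta\theta^2w^\theta .$$
Every $\lambda\in[1/\kappa,1]$ has one of these $\theta$ in $[\sqrt\lambda/2,\sqrt\lambda]$, and $\mathcal E\le2W_1$. Therefore
$$\langle f,\mathcal L^{1/2}f\rangle\le4\mathcal E^c(f),\qquad\tfrac12\mathcal E\le\mathcal E^b\le2N\mathcal E,\qquad\sum_j\mu_{ij}\le2Nm_i. \tag{8}$$
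Also $c_{ij}^2\le\mu_{ij}b_{ij}$. So for any set $S$ and numbers $\xi_{ij}=\xi_{ji}\ge0$,
$$\sum_{\{i,j\}\cap S\ne\emptyset}c_{ij}\xi_{ij}\le\Big(2N\,m(S)\sum_{\{i,j\}}b_{ij}\xi_{ij}^2\Big)^{1/2}. \tag{9}$$
We denote the cut weight of a set by $c(A)=\sum_{i\in A,\,j\notin A}c_{ij}$.

### B. Distances Between Nodes

Let $\tau_\theta(i,j)=\frac12\sum_k|T_\theta(i,k)-T_\theta(j,k)|$. For $\theta'\le\theta$ and $\epsilon=(\theta'/\theta)^2$,
$$T_{\theta'}=T_\theta\big(\epsilon I+(1-\epsilon)T_{\theta'}\big).$$
The last factor is stochastic, so $\tau_{\theta'}\le\tau_\theta$.

For each level $0\le\ell<h$, give every pair with $b_{ij}>0$ a length in
$$\big[\tau_{\theta_\ell}(i,j),\ 3\tau_{\theta_\ell}(i,j)+\kappa^{-1/2}\big]. \tag{10}$$
Taking running minima preserves (10) and makes the lengths nonincreasing in $\ell$. Let $d_\ell$ be the shortest-path distance, and let $B_\ell(S,\delta)$ be the closed $\delta$-neighborhood of $S$. Then $\tau_{\theta_\ell}\le d_\ell\le d_{\ell-1}$. Define the node weights
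$$e_\ell(i)=\theta_\ell^2m_i+\sum_jb_{ij}\,d_\ell(i,j)^2 .$$
By (8), any function $\chi$ that is $\delta^{-1}$-Lipschitz for $d_\ell$ satisfies
$$\mathcal E(\chi)\le2\delta^{-2}e_\ell(\mathrm{supp}\,\chi). \tag{11}$$

**Lemma 4.1.** For all $f$, $\ \sum_ie_\ell(i)f_i^2\lesssim\mathcal E_{\theta_\ell}(f)$.

**Lemma 4.2.** Given $f$ and $\theta$, let $\sigma_i=\big(\sum_kT_\theta(i,k)(f_k-f_i)^2\big)^{1/2}$.

(a) If $\tau_\theta(i,j)\le\frac12$, then $|f_i-f_j|\le2(\sigma_i+\sigma_j)$.

(b) If $\omega\ge0$ satisfies $\sum_i\omega_ig_i^2\le X\mathcal E_\theta(g)$ for all $g$, then $\sum_i\omega_i\sigma_i^2\lesssim X\mathcal E(f)$.

### C. Nested Cells

We first construct candidate clusters, called *cells*. Each cell $U$ has a *halo* $U^+\supseteq U$. For a cell of level $\ell$, put $E_U=e_\ell(U^+)$, and note that $E_U\ge\theta_\ell^2m(U)$. Let $\delta_\ell=\frac16N^{-C(h-\ell)}$, where $C$ is a sufficiently large absolute constant.

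**Proposition 4.3.** There are nested partitions $\mathcal P_0,\dots,\mathcal P_{h-1}$, starting from the singletons, such that for each $U\in\mathcal P_\ell$:

- (P1) $U^+$ has $d_\ell$-diameter at most $\delta_\ell$, and each node lies in $O(N)$ halos of level $\ell$;
- (P2) $m(U^+)\lesssim m(U)$;
- (P3) $U^+\supseteq B_\ell(U,2\delta_{\ell-1})$ if $\ell\ge1$;
- (P4) $c(U)\le\gamma_\ell\sqrt{m(U)E_U}$, where $\gamma_\ell\le N^{O(h(\ell+1))}$.

The induction uses two lemmas. The first rounds a function to a union of existing cells. The second merges pieces that have too little mass.

**Lemma 4.4.** Suppose $\mathcal P_\ell$ satisfies (P1) and (P4), and let $\delta=\delta_\ell$. Let $g:\mathcal V\to[0,1]$ have support $S$. Then some union $A\subseteq B_\ell(S,\delta)$ of cells contains every node $i$ with $g=1$ on $B_\ell(i,\delta)$, and satisfies
$$c(A)\lesssim(\gamma_\ell+\delta^{-1})\sqrt{m(B_\ell(S,3\delta))\,\mathcal E(g)} .$$

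**Lemma 4.5.** Let nonempty sets $Y_k$ cover each node at most $\nu=O(N)$ times. Let the possibly empty sets $A_k\subseteq Y_k$ partition $\mathcal V$. Then the indices can be divided into groups $I$ such that
$$\sum_{k\in I}m(Y_k)\le18\nu\sum_{k\in I}m(A_k),$$
and any two sets $Y_k$ of one group are connected by a chain of $O(N)$ consecutively intersecting sets of the cover.

*Proof of Proposition 4.3.* At level zero, take $U^+=U$ and $\gamma_0=2N$. Suppose level $\ell-1$ has been built, and put $\delta=\delta_{\ell-1}$.

*Step 1: cover.* By the sparse cover theorem [13], [14], there are sets $Y_k$ of $d_\ell$-diameter $O(N\delta)$, covering each node $O(N)$ times, such that each ball of radius $5\delta$ lies in one of them. Thus the sets
$$Z_k=\{i:B_\ell(i,5\delta)\subseteq Y_k\}$$
cover $\mathcal V$. Discard the indices with $Z_k=\emptyset$.

*Step 2: round.* Apply Lemma 4.4 at level $\ell-1$ to
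$$g=\min\big(1,\ (2-d_\ell(\cdot,Z_k)/\delta)_+\big).$$
Using $d_\ell\le d_{\ell-1}$ and (11), we obtain a union $A_k$ of old cells with $Z_k\subseteq A_k\subseteq B_\ell(Z_k,3\delta)$ and
$$c(A_k)\lesssim(\gamma_{\ell-1}+\delta^{-1})\,\delta^{-1}\sqrt{m(Y_k)\,e_\ell(Y_k)}. \tag{12}$$

*Step 3: uncross.* Cut weights satisfy $c(A\setminus A')+c(A'\setminus A)\le c(A)+c(A')$. So if two of the $A_k$ intersect, we can remove the intersection from one of them without increasing its cut weight. This device is from [15]. After treating each pair once, the $A_k$ partition $\mathcal V$. They remain unions of old cells, lie in $B_\ell(Z_k,3\delta)$, and satisfy (12).

*Step 4: group.* For each group $I$ from Lemma 4.5, set
$$U=\bigcup_{k\in I}A_k,\qquad U^+=\bigcup_{k\in I}Y_k .$$
The halo has diameter $O(N^2\delta)\le\delta_\ell$, and the overlap does not increase. This gives (P1). Lemma 4.5 gives (P2), and $B_\ell(A_k,2\delta)\subseteq Y_k$ gives (P3). Finally, sum (12) over $I$ and apply Cauchy–Schwarz, using $\sum_Im(Y_k)\lesssim m(U)$ and $\sum_Ie_\ell(Y_k)\lesssim E_U$. This gives (P4) with $\gamma_\ell\lesssim(\gamma_{\ell-1}+\delta^{-1})\delta^{-1}$. Since $\delta^{-1}\le N^{O(h)}$, the bound on $\gamma_\ell$ follows. ∎

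## V. Design II: Gain Design

### A. Selecting Clusters and Gains

Add the root $\mathcal P_h=\{\mathcal V\}$. We regard the cells as vertices of a tree, distinguishing equal sets at different levels. The singletons of level zero and the root are *accepted*. A cell $U$ of level $1\le\ell<h$ is accepted if
$$E_U\le\theta_{\ell-1}^2m(U), \tag{13}$$
and is *rejected* otherwise. A typical rejected cell is a light hub attached to many heavy nodes that have not yet merged.

Let $\mathcal I_\ell$ consist of the maximal accepted cells of level at most $\ell$. Let $\tilde D_\ell$ take the value $\sqrt{E_W/m(W)}$ on each $W\in\mathcal I_{\ell-1}$. A waiting cluster thus keeps its gain until it is merged.

**Proposition 5.1.** For $g\in\mathrm{range}\,\Pi_{\ell-1}$ and for all $f$,
$$\langle g,\mathcal L^{1/2}g\rangle\le N^{O(h^2)}\langle g,\tilde D_\ell g\rangle,\qquad\sum_\ell\|\tilde D_\ell\Delta_\ell f\|^2\le N^{O(h^2)}q^2\,\mathcal E(f).$$

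*Proof.* By (8), $\langle g,\mathcal L^{1/2}g\rangle\le8\sum_{W\in\mathcal I_{\ell-1}}c(W)g_W^2$. So (P4) gives the first inequality.

The left side of the second inequality equals
$$\sum_{W\text{ accepted, not the root}}E_W\,(f_W-f_{W^\uparrow})^2, \tag{14}$$
where $W^\uparrow$ is the nearest accepted proper ancestor of $W$. For a cell of level $\ell<h$, let $[f]_U$ be the $e_\ell$-weighted average of $f$ over $U^+$. At the root, put $[f]_{\mathcal V}=f_{\mathcal V}$. We bound (14) in three steps.

*1) Weights of the children.* Let $U$ have level $1\le\ell<h$. Put $\delta=\delta_{\ell-1}$, and let $\Sigma_U$ be the sum of $E_W$ over its children. Their halos lie in $B_\ell(U,\delta)$. By (P3), there is a $\delta^{-1}$-Lipschitz function $0\le\chi\le1$ that equals one on this set and is supported in $U^+$. Then (P1), Lemma 4.1, (11) and (P2) give
$$\Sigma_U\lesssim\sum_ie_{\ell-1}(i)\chi_i^2\lesssim\delta^{-2}E_U+\theta_{\ell-1}^2m(U).$$
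By the acceptance rule (13),
$$\Sigma_U\le N^{O(h)}\begin{cases}E_U,&U\text{ rejected},\\ q^2\theta_\ell^2m(U),&U\text{ accepted}.\end{cases} \tag{15}$$
In both cases $\Sigma_U\le N^{O(h)}q^2E_U$.

*2) One level of the tree.* Fix $1\le\ell<h$, and define $\sigma$ as in Lemma 4.2 with $\theta=\theta_\ell$. Since $\mathcal E_{\theta_{\ell-1}}\le q^2\mathcal E_{\theta_\ell}$, Lemmas 4.1 and 4.2(b) give
$$\sum_ie_\ell(i)\sigma_i^2\lesssim\mathcal E(f),\qquad\sum_ie_{\ell-1}(i)\sigma_i^2\lesssim q^2\mathcal E(f). \tag{16}$$
For $i,j\in U^+$, Lemma 4.2(a) gives $(f_i-f_j)^2\le8(\sigma_i^2+\sigma_j^2)$. Averaging this inequality, we obtain
$$\sum_{W\text{ child of }U}E_W([f]_W-[f]_U)^2\le8\sum_{W}\sum_{i\in W^+}e_{\ell-1}(i)\sigma_i^2+8\frac{\Sigma_U}{E_U}\sum_{i\in U^+}e_\ell(i)\sigma_i^2 .$$
Sum over $U$ and use (P1), (15) and (16). With $W'$ denoting the parent of $W$,
$$\sum_{W\in\mathcal P_{\ell-1}}E_W([f]_W-[f]_{W'})^2\le N^{O(h)}q^2\mathcal E(f). \tag{17}$$
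This also holds for $\ell=h$. In that case Jensen's inequality and Lemma 4.1 bound the left side by $N^{O(1)}\mathcal E_{\theta_{h-1}}(f-f_{\mathcal V})$, and $\theta_{h-1}^2\|f-f_{\mathcal V}\|^2\le q^2\mathcal E(f)$.

The same averaging, with one of the two points drawn from $m$ on $U$, gives for $1\le\ell<h$
$$\sum_{U\in\mathcal P_\ell}\theta_\ell^2m(U)(f_U-[f]_U)^2\le16\sum_U\sum_{i\in U^+}e_\ell(i)\sigma_i^2\lesssim\mathcal E(f). \tag{18}$$

*3) Telescoping.* For each term of (14), write
$$f_W-f_{W^\uparrow}=(f_W-[f]_W)+\sum_{Y}([f]_Y-[f]_{Y'})+([f]_{W^\uparrow}-f_{W^\uparrow}),$$
where $Y$ runs along the tree path from $W$ up to, but excluding, $W^\uparrow$. Apply Cauchy–Schwarz to these at most $h+2$ terms, and give the path weight $E_W$.

The first term vanishes at level zero. At other levels it is controlled by (13) and (18).

The paths using the edge from $Y$ to $Y'$ have total weight $E_Y$ if $Y$ is accepted. If $Y$ is rejected, their total weight is the sum of the corresponding totals for its children. By induction and the first case of (15), it is always at most $N^{O(h^2)}E_Y$. So (17) controls the middle terms.

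The last term vanishes at the root. At any other accepted cell $U$ of level $\ell\ge1$, the arriving paths have total weight at most $N^{O(h^2)}\Sigma_U\le N^{O(h^2)}q^2\theta_\ell^2m(U)$. So (18) controls the last terms. ∎

Setting $D_\ell=\tilde D_\ell/(qN^{C'h^2})$, for a sufficiently large absolute constant $C'$, gives (5) and (6).

### B. Numerical Complexity

It remains to prove the running time in Theorem 3.1. We use the following published algorithms. Each runs in time linear in the input size up to polylogarithmic factors, and the randomized ones succeed with high probability.

- A constant-factor spectral approximation of a Schur complement of a Laplacian, by a Laplacian with $n\,\mathrm{polylog}\,n$ edges [16].
- The solution of a symmetric diagonally dominant system to relative energy error $\epsilon$, with an additional factor $\log(1/\epsilon)$ [17].
- The sparse cover of Step 1, obtained from $O(N)$ independent exponential start time clusterings [14].
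- A 2-approximate minimum cut between two terminals of an undirected graph [18].

*Weights.* Attach a new node to each node $i$ by an edge of weight $\theta^2m_i$. The Schur complement onto the new nodes is $\theta^2M(I-T_\theta)$. Hence [16] supplies weights $w^\theta$ with $nN^{O(1)}$ nonzero entries in total.

*Lengths.* If $\xi$ has independent standard Cauchy entries, then $(T_\theta\xi)_i-(T_\theta\xi)_j$ is Cauchy with scale $2\tau_\theta(i,j)$. The median absolute value of $O(N)$ independent samples estimates each scale within a factor $3/2$, with high probability [19]. A sample requires one solve with $L+\theta^2M$. An accuracy of $\epsilon=2^{-O(N)}$ suffices for the additive tolerance in (10).

*Cells.* The sets $Z_k$ and $B_\ell(Z_k,3\delta)$ are found by shortest-path searches on the edges incident to $Y_k$. Step 2 proves that a cut satisfying (12) exists. To find one, contract the old cells, join those meeting $Z_k$ into a source, and join those not contained in $B_\ell(Z_k,3\delta)$ into a sink. Then apply [18]. This also involves only edges incident to $Y_k$. Step 3 inspects only edges incident to the intersection being removed. Since the cover has overlap $O(N)$, each edge takes part in $N^{O(1)}$ of these operations. Step 4 takes $nN^{O(1)}$ operations, as shown in the proof of Lemma 4.5.

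The numbers $E_U$, the test (13) and the gains follow by summation. There are $h\le N$ levels, so the total is $n_eN^{O(1)}$. This completes the proof of Theorem 3.1. ∎

## VI. Lower Bounds on a Ring

Consider the ring of $n\ge3$ nodes with unit weights, $\beta=\varrho_0=0$ and $\varrho_1=1$. Its condition number is $\kappa=\Theta(n^2)$. To include a dense coordinator layer as in [1], we enlarge the class (3). Let $\mathcal I_h$ have $r$ clusters, and add to $F$ a term $\Pi_h\tilde F\Pi_h$, where $\tilde F$ is any linear map of $\mathcal X$.

**Theorem 6.1.** If such a controller satisfies $J\le\Gamma J^*$ for all initial states, then
$$\Gamma=\Omega\big((n/r)^{1/(2h)}\big).$$
If, in addition, its effort in every state $x$ is at most $\|x\|^2$, then
$$\Gamma=\Omega\big((n/r)^{1/h}\big).$$

For $r=1$ these bounds are of order $\kappa^{1/(4h)}$ and $\kappa^{1/(2h)}$. For each fixed $h$, the second matches Theorem 2.2 up to logarithmic factors. The theorem also shows why nesting is needed. A single clustering with all-to-all coordinator links and $O(n)$ links in total has $r=O(\sqrt n)$. It therefore loses $\Omega(n^{1/4})$, even with the local feedback term in (3).

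*Proof.* Write $H(f)=\langle f,\mathcal L^{1/2}f\rangle$, $F(f)=\langle f,Ff\rangle$ and $\|x\|_-=\|\mathcal L^{-1/2}x\|$. The map $F$ commutes with $\Pi_h$. On $\ker\Pi_h$ it is self-adjoint, and it is positive definite there because the cost is finite.

For $f\in\ker\Pi_h$, take $x_0=\mathcal L^{1/2}f$ and $y=(I-\Pi_h)x_0$. The state cost gives $\frac12\langle y,F^{-1}y\rangle\le\Gamma H(f)$. Since $H(f)^2=\langle f,y\rangle^2\le F(f)\langle y,F^{-1}y\rangle$, it follows that
$$H(f)\le2\Gamma F(f). \tag{19}$$

Next let $f\in\mathcal X$ and $|S|\le2s$. The Fourier components of $f$ with $1\le|k|\le n/(16s)$ sum to a function whose square is everywhere at most $\|f\|^2/(8s)$. On the remaining components, $\mathcal L^{1/2}\succeq I/(4s)$. Therefore
$$\sum_{i\in S}f_i^2\le\tfrac12\|f\|^2+8sH(f). \tag{20}$$

Let $n_\ell$ be the largest cluster size in $\mathcal I_\ell$, and put $s=n_{\ell-1}$. Fix $U\in\mathcal I_\ell$. Apply (19) and (20) to a nonzero function in the range of $\Delta_\ell$ that is supported on two children of $U$. One of the two gains must be at least $1/(32\Gamma s)$. Hence at most one child of $U$ has a smaller gain.

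Now let $f$ be any function in the range of $\Delta_\ell$ supported on $U$. Using (20) on the exceptional child,
$$\|f\|^2\le32\Gamma sF(f)+\tfrac12\|f\|^2+16\Gamma sF(f).$$
The operator (3) is block diagonal over layers and parent clusters. Since $n_\ell$ is nondecreasing, $F\succeq k_\ell I$ on $\ker\Pi_\ell$, where $k_\ell=1/(96\Gamma n_{\ell-1})$.

Suppose $|U|=n_\ell\ge2$. The functions in $\mathcal X$ supported on $U$ form an $F$-invariant subspace of $\ker\Pi_\ell$. Let the unit vector $x_0$ maximize $\|\cdot\|_-$ on this subspace, with value $\Theta$.

We claim that $\Theta=\Omega(n_\ell)$. Number the nodes of $U$ cyclically from zero. Let $f=\min(j,n_\ell-j)$ from the $j$th of them up to, but excluding, the next. Then $\mathcal E(f)\le n_\ell$, and $y=(f-f_U)\mathbf 1_U$ has $\|y\|^2=\Omega(n_\ell^3)$. The claim follows from $\|y\|^2=\langle y,f\rangle\le\|y\|_-\sqrt{\mathcal E(f)}$.

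The trajectory from $x_0$ has $\|x(1/k_\ell)\|_-\le\Theta/e$. By Cauchy–Schwarz,
$$J(x_0)\ge\int_0^{1/k_\ell}\|\dot x\|_-^2\,dt\ge k_\ell(1-1/e)^2\Theta^2,$$
whereas $J^*(x_0)=\langle x_0,\mathcal L^{-1/2}x_0\rangle\le\Theta$. So $k_\ell\Theta\le3\Gamma$, and $n_\ell=O(\Gamma^2n_{\ell-1})$.

Under the effort limit we have instead $\Theta=\|x_0\|_-\le\|F^{-1}x_0\|\le1/k_\ell$, so $n_\ell=O(\Gamma n_{\ell-1})$. Both recursions are trivial if $n_\ell=1$. Iterating from $n_0=1$ to $n_h\ge n/r$ proves the theorem. ∎

## VII. Conclusion

For the balancing problem (1)–(2), clustering-based control does not require a clustered network. With polynomially bounded weights, every connected undirected network has a static controller on a tree of scalar links that is within $n^{o(1)}$ of the LQR from all initial states. This controller can be designed in nearly linear time.

The guarantee is asymptotic, and the factor $N^{O(h^2)}$ is too large to serve as a numerical certificate. We do not treat directed networks, partial actuation or general LQR weights. Two questions remain open: whether a polylogarithmic cost ratio is always attainable, and where the exponent lies between $1/(4h)$ and $1/(2h)$ when effort is unrestricted.

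## Appendix A: Damping of Swing Networks

Damping proportional to the square root of the stiffness gives all modes the same damping ratio [20]. The bounds (7) give a similar property for a layered wide-area controller.

**Theorem A.1.** Consider the lossless linearized swing network $\ddot x+\mathcal Lx=u$ on $\mathcal X$, with inertias $m_i$ and feedback $u=-F_0\dot x$. Every closed-loop mode is oscillatory, with damping ratio in $[1/(4h\alpha),\,1/2]$.

*Proof.* Let $(s^2I+sF_0+\mathcal L)v=0$, where $v$ is a unit vector in the complexification of $\mathcal X$. Put $\omega=\langle v,\mathcal Lv\rangle^{1/2}$ and $p=\langle v,F_0v\rangle$. Then $s^2+ps+\omega^2=0$, and $p\le\|F_0v\|\le\omega$ by (7). So $s$ is not real, $|s|=\omega$, and the damping ratio is $p/(2\omega)\le1/2$.

The eigenvalue equation gives $\|\mathcal Lv\|\le2\omega^2$. Hölder's inequality gives $\omega^6\le\langle v,\mathcal L^{1/2}v\rangle^2\|\mathcal Lv\|^2$. Hence $\omega/2\le\langle v,\mathcal L^{1/2}v\rangle\le h\alpha p$. ∎

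## Appendix B: Proofs

Throughout, $L_\theta=L+\theta^2M$, so that $L_\theta T_\theta=\theta^2M$.

### A. Proof of Lemma 4.1

We use a resolvent version of the entropy method for random walks [21]. Put $\theta=\theta_\ell$. Let $P_i$ be the $i$th row of $T_\theta$, let $\eta_i\in[0,\ln n]$ be its entropy, and let $\phi_i=\sqrt{P_i}$, a Euclidean unit vector. The standard inequalities between total variation, Hellinger distance and relative entropy read
$$\tau_\theta(i,j)^2\le|\phi_i-\phi_j|^2\le\mathrm{KL}(P_j\|P_i).$$
The resolvent equation says that
$$\sum_ja_{ij}P_j=\Big(\sum_ja_{ij}+\theta^2m_i\Big)P_i-\theta^2m_i\mathbf 1_{\{i\}} .$$
Pairing it with $-\ln P_i$ gives
$$\sum_ja_{ij}\mathrm{KL}(P_j\|P_i)=(L_\theta\eta)_i+\theta^2m_i\ln T_\theta(i,i)\le(L_\theta\eta)_i .$$

For any positive $\psi$, we have $(\psi_i-\psi_j)(f_i^2/\psi_i-f_j^2/\psi_j)\le(f_i-f_j)^2$. Summing over edges gives $\sum_if_i^2(L_\theta\psi)_i/\psi_i\le\mathcal E_\theta(f)$. With $\psi=1+\eta\le N$, this yields
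$$\sum_if_i^2\sum_ja_{ij}|\phi_i-\phi_j|^2\le N\mathcal E_\theta(f). \tag{21}$$

To replace $a$ by $b$, use the identity
$$f_i\phi_i-f_j\phi_j=f_i(\phi_i-\phi_j)+(f_i-f_j)\phi_j .$$
With (21), it shows that the vector-valued function $f\phi$ has $\mathcal E(f\phi)\lesssim\mathcal E_\theta(f)$. Applying (8) to each coordinate, and then the same identity,
$$\sum_if_i^2\sum_jb_{ij}|\phi_i-\phi_j|^2\le4\mathcal E^b(f\phi)+4\mathcal E^b(f)\lesssim\mathcal E_\theta(f).$$
Finally, (10) gives $d_\ell(i,j)^2\le18|\phi_i-\phi_j|^2+2\theta^2$ whenever $b_{ij}>0$, and $\sum_jb_{ij}\le2Nm_i$. The lemma follows. ∎

### B. Proof of Lemma 4.2

(a) The measure $\min(T_\theta(i,\cdot),T_\theta(j,\cdot))$ has mass at least $1/2$. The triangle inequality in its $L^2$ space gives $|f_i-f_j|/\sqrt2\le\sigma_i+\sigma_j$.

(b) Replacing $\omega$ by $\omega/X+\theta^2m$, we may assume $X=2$ and $\omega\ge\theta^2m$. Testing the hypothesis on constants gives $\omega(\mathcal V)\le2\theta^2m(\mathcal V)$.

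We first bound $p=L_\theta^{-1}\omega\ge0$ by Stampacchia's truncation argument. For $s\ge0$ and $z=(p-s)_+$,
$$\tfrac12\sum_i\omega_iz_i^2\le\mathcal E_\theta(z)\le z^TL_\theta p=\sum_i\omega_iz_i .$$
By Cauchy–Schwarz, $\sum_i\omega_iz_i\le2\,\omega(\{p>s\})$. Hence $\omega(\{p>s+4\})\le\frac12\omega(\{p>s\})$. Every nonempty set has weight at least $\theta^2m_{\min}$, so $\max p\le4N$.

Put $g=T_\theta f$ and $v=T_\theta(f^2)-g^2$. Then $\sigma^2=(f-g)^2+v$. The spectral theorem gives $\mathcal E_\theta(f-g)\le\mathcal E(f)$ and $\mathcal E(g)\le\mathcal E(f)$. In particular, $\sum_i\omega_i(f_i-g_i)^2\le2\mathcal E(f)$. Using $Lg=\theta^2M(f-g)$, we compute
$$(L_\theta v)_i=\theta^2m_i(f_i-g_i)^2+\sum_ja_{ij}(g_i-g_j)^2 .$$
These numbers are nonnegative and sum to at most $3\mathcal E(f)$. Therefore $\omega^Tv=p^TL_\theta v\le12N\mathcal E(f)$. ∎

### C. Proof of Lemma 4.4

Define $\sigma$ from $g$ at scale $\theta_\ell$. Lemmas 4.1 and 4.2 give
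$$\sum_ie_\ell(i)\sigma_i^2\lesssim\mathcal E(g). \tag{22}$$
For each cell $U$, let $z_U$ minimize $\sigma$ on $U^+$, and set $\bar g=g(z_U)$ on $U$. By (P1), $\bar g$ is supported in $B_\ell(S,\delta)$, and $\bar g_i=1$ whenever $g=1$ on $B_\ell(i,\delta)$. So every level set $\{\bar g>s\}$ with $0<s<1$ has the required inclusions. The average of their cut weights is
$$\sum_{\{i,j\}}c_{ij}|\bar g_i-\bar g_j|,$$
and it suffices to bound this sum. Only pairs meeting $B_\ell(S,\delta)$ contribute.

*Pairs with $d_\ell(i,j)\le\delta$.* Their cells $U$ and $U'$ lie in $B_\ell(S,3\delta)$, and $d_\ell(z_U,z_{U'})\le3\delta\le\frac12$. By Lemma 4.2(a) and (P4), these pairs contribute at most
$$2\sum_{U\subseteq B_\ell(S,3\delta)}c(U)\sigma_{z_U}\le2\gamma_\ell\Big(m(B_\ell(S,3\delta))\sum_UE_U\sigma_{z_U}^2\Big)^{1/2}.$$
The last sum is $\lesssim\mathcal E(g)$ by the choice of $z_U$, (P1) and (22).

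*Pairs with $d_\ell(i,j)>\delta$.* Lemma 4.2(a) and the choice of $z_U$ give $|\bar g_i-g_i|\le4\sigma_i$ at every node. Hence
$$|\bar g_i-\bar g_j|\le|g_i-g_j|+4\delta^{-1}d_\ell(i,j)(\sigma_i+\sigma_j).$$
By (9), (8) and (22), these pairs contribute $\lesssim\delta^{-1}\sqrt{m(B_\ell(S,\delta))\,\mathcal E(g)}$. ∎

### D. Proof of Lemma 4.5

Call $k$ *rich* if $m(Y_k)\le2\nu\,m(A_k)$, and *poor* otherwise. Give each poor index the load $m(Y_k)$. In one round, every poor $k$ passes on its whole load, sending the fraction $m(Y_k\cap A_l)/m(Y_k)$ to $l$. Rich indices keep what they receive.

Suppose that each poor $k$ holds at most $\epsilon\, m(Y_k)$ before a round. Then $l$ receives at most $\epsilon\nu\,m(A_l)$, which is at most $\frac\epsilon2m(Y_l)$ if $l$ is poor. Hence a rich $l$ receives at most $2\nu\,m(A_l)$ over all rounds. After $O(N)$ rounds, the total undelivered load is at most $m_{\min}/2$. Each poor index has then delivered at least half of its original load.

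Scale the deliveries of each poor index up by a factor of at most two. This assigns the full load of each poor index to rich indices within $O(N)$ steps, with at most $4\nu\,m(A_l)$ assigned to $l$.

As in [22], shift load around cycles of this bipartite assignment until its support is a forest. All totals are preserved. Root each tree at a rich index. If a poor index sends at least half its load to its parent, join it to the parent. Otherwise join it to all its children.

Let the groups be the resulting components. Each has diameter at most four in the forest, which gives the chain condition. Each poor index sends at least half its load to rich indices of its own group $I$. So the poor indices of $I$ contribute at most $8\nu\sum_Im(A_l)$ to $\sum_Im(Y_k)$, and the rich ones contribute at most $2\nu\sum_Im(A_l)$. This proves the lemma.

For the running time, at most $\nu n$ pairs have $Y_k\cap A_l\ne\emptyset$. The rounds therefore define a flow in a layered graph of depth $O(N)$ and size $nN^{O(1)}$. Any path decomposition of this flow, with at most one path per arc, gives an assignment with $nN^{O(1)}$ pairs. Dynamic trees [23] cancel its cycles in logarithmic time per pair. ∎
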